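# Distribution-Free Off-Policy Evaluation in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which lower bounds on a policy's worst-case value can be certified from logged trajectories when nothing is assumed about the accuracy of nuisance estimates. Transition densities may shift by a bounded multiplicative factor, and the logging policy is known. With no shift, or with a single transition, the sharp bound is known to be certifiable. We show that this fails at every Markov decision process (MDP) with regular next-state value distributions, even if the kernel is known up to an arbitrarily small relative error. We then identify the exact limit of certification: it is the sharp bound for an environment whose state is only partly recorded, and it solves a causal transport problem. The dual of this problem yields confidence bounds that are valid in finite samples for arbitrary nuisances and that attain the limit. With the best nuisances, they match any valid procedure using four times as many trajectories, up to a truncation term. Finally, we classify all law-invariant robust models. The sharp value is certifiable for the Kullback–Leibler (KL) penalty and for no other nontrivial model.

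## 1 Introduction

Off-policy evaluation (OPE) is used to vet a policy before deployment, often in an environment that differs from the one that produced the data. Robust MDPs [13] account for this by letting an adversary perturb the transition kernel and reporting the worst-case value. The purpose of such a report is to give a guarantee, so it matters whether statistical error can invalidate it.

Bennett, Kallus, Oprescu, Sun and Wang [5] studied this problem for a sequential version of the marginal sensitivity model (MSM) [22]. They derived the sharp bound and a semiparametrically efficient estimator of it. Their confidence bounds require nuisance functions to converge at prescribed rates. Their validity results under misspecification still require a $Q$-function that solves a Bellman-type equation exactly. Neither condition can be checked in a rich state space.

Much more is possible in one-step problems. With a known propensity score, there are bounds that are valid for *any* fitted outcome model and sharp for the correct one [10, 11, 14]. Ordinary OPE with a known logging policy has the same property at every horizon [24]. One would expect robust OPE to inherit it.

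We show that it does not, and we determine what holds instead. The obstruction is that a continuous state can carry advance information about the future in a form that no finite sample reveals. An adversary who shifts this information early acts on the same future outcome several times. Our first main result is that this is the *only* obstruction, so the best certifiable bound can be identified and attained. Our second is that exactly one nontrivial family of robust models escapes it.

We make the following contributions:

1. We prove that the sharp bound cannot be certified at any regular MDP (Section 3).
2. We identify the sharp bound under latent states and give its dual in terms of pathwise certificates (Section 4).
3. We show that this bound is the exact limit of distribution-free inference, and that our certificates are optimal instance by instance in finite samples (Section 5).
4. We show that KL-penalized MDPs are the only nontrivial certifiable robust models (Section 6).

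### 1.1 Related Works

**Validity under Misspecification.** Dorn and Guo [10] and Dorn, Guo and Kallus [11] obtain one-step MSM bounds that stay valid with wrong quantile models. Ji, Lei and Spector [14] use transport duality to obtain model-agnostic sharp inference for many static problems. Robust OPE with estimated nuisances is studied in [5, 7]. Tan [23] gives multi-period bounds that remain conservative under misspecification. They concern a different model, which constrains treatment odds given counterfactual outcomes rather than transitions.

**Limits of Distribution-Free Inference.** Donoho [9] relates one-sided inference to lower envelopes of functionals. Our lower bounds hide information in the fine structure of a continuous variable, a device used by Barber [3] and Shah and Peters [20]. It is known that multistage values are not weakly continuous in the path law [19]. Our contribution is the exact envelope for robust MDPs and a matching procedure.

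**Transport, Privacy and Duality.** The reduction of a bounded likelihood ratio to a biased coin comes from Kairouz, Oh and Viswanath [15]. Causal transport and its link to enlarged filtrations are developed in [1, 2]. Our certificates resemble information relaxations [4, 6]. Those methods build martingale penalties from the true kernel, which we do not know. We also use Le Cam's tests between convex sets [18], betting bounds [25], and the representation of e-variables by Lagrange multipliers [17].

**Dynamic Risk Measures.** Kupper and Schachermayer [16] characterize the entropic risk measure by time consistency. Strzalecki [21] studies how recursive ambiguity models respond to the timing of information. Penalized robust MDPs are studied in [26]. We show that certifiability forces time consistency and then follow the classical argument for quasi-arithmetic means [12].

## 2 Preliminaries

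The state space is $\mathcal S=[0,1)$ with Lebesgue measure. By measure isomorphism, this covers states in $\mathbb R^d$ with densities. The action space is finite and $\gamma\in(0,1)$. The reward $r(s,a)\in[0,1]$, target policy $\pi$ and logging policy $\pi_b$ are known, and $\pi\le C\pi_b$ for some constant $C$. We write $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$.

An MDP $M=(d_1,P)$ consists of an initial density and a transition density. We observe $n$ i.i.d. trajectories $x=(s_1,a_1,\dots,s_H,a_H)$ under $\pi_b$, each with law $\mathbb P_M$.

**Robust Value.** Fix $\Lambda>1$ and let $\tau=(1+\Lambda)^{-1}$. A kernel $U$ is *feasible* if $\Lambda^{-1}\le dU/dP\le\Lambda$. The robust value is
$$V^-(M)=\inf_{U\text{ feasible}}(1-\gamma)\,\mathbb E_{\pi,U}\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t).$$
By [13] and [5, Section 3], $V^-(M)=(1-\gamma)\mathbb E_{d_1}v^-(s_1)$, where $v^-=q^-(\cdot,\pi)$ and
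$$q^-(s,a)=r(s,a)+\gamma\rho_\Lambda(v^-(s')\mid s,a),\tag{1}$$
$$\rho_\Lambda(Y)=\min\{\mathbb E[\xi Y]:\mathbb E\xi=1,\ \Lambda^{-1}\le\xi\le\Lambda\}=\Lambda^{-1}\mathbb EY+(1-\Lambda^{-1})\,\mathrm{CVaR}^-_\tau(Y).\tag{2}$$
Best-case results follow by replacing $r$ with $1-r$.

**Latent States.** An *environment* is an MDP on $\mathcal S\times\mathcal Y$, with $\mathcal Y$ standard Borel, in which $r,\pi,\pi_b$ ignore the second coordinate and that coordinate is not recorded. We require recorded trajectories to have densities. The robust value $V^-$ is defined by perturbing the full kernel. The word MDP will refer to the fully observed case.

We write $M'\equiv M$ if two environments have the same recorded process in law under $\pi_b$. The sharp bound under latent states is
$$\underline V(M)=\inf\{V^-(M'):M'\equiv M\}.$$

**Valid Bounds.** Fix $\alpha\in(0,1)$. A possibly randomized statistic $L$ is *valid* if $\Pr_M(L>V^-(M))\le\alpha$ for every MDP $M$. This definition imposes no requirement on environments with latent states.

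A sequence of valid bounds $L_n$, using $n$ trajectories of lengths $H_n$, *certifies* the number $b$ at $M$ if $\Pr_M(L_n\ge b-\varepsilon)\to1$ for all $\varepsilon>0$.

### 2.1 Background: Two Certifiable Cases

Define the importance-weighted rewards
$$R_t=(1-\gamma)\gamma^{t-1}r(s_t,a_t)\prod_{i\le t}\frac{\pi(a_i\mid s_i)}{\pi_b(a_i\mid s_i)}.$$
Without shift, $\sum_{t\le H}R_t$ is bounded and unbiased for the truncated value, so concentration certifies the policy value [24]. For a single transition,
$$\rho_\Lambda(Y)=\max_\beta\ \mathbb E\Big[\beta+\min_{\xi\in\{\Lambda,\Lambda^{-1}\}}\xi\,(Y-\beta)\Big].\tag{3}$$
Every threshold $\beta$ therefore gives a conservative score, and the $\tau$-quantile gives a sharp one. The difficulty in (1) is that the outcome $Y=v^-(s')$ is itself unknown.

## 3 Impossibility of Certifying the Sharp Bound

We first show that certification fails under continuity conditions of the kind used in efficiency theory.

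**Assumption 1 (Regularity).** There is $B<\infty$ such that, for all $(s,a)$, the law of $v^-(s')$ under $P(\cdot\mid s,a)$ has a density bounded by $B$ and a unique $\tau$-quantile.

**Theorem 1 (Local Impossibility).** *Let $M=(d_1,P)$ satisfy Assumption 1 and let $\delta\in(0,1)$. There is $g>0$ with the following property. For any $n$ and $H$, if $L$ is valid over the MDPs $(d_1,P')$ with $1-\delta\le dP'/dP\le1+\delta$, then*
$$\Pr\nolimits_M\big(L\le V^-(M)-g\big)\ge1-\alpha.$$
*The same holds if the data are i.i.d. transitions from a fixed state-action distribution with atomless state marginal. Moreover, $\underline V(M)\le V^-(M)-g$.*

The proof is in Appendix A. The gap $g$ does not depend on the sample size. Poor coverage is not the cause, since any density bound satisfied by $P$ holds for $P'$ up to a factor $1\pm\delta$.

Theorem 1 is consistent with [5], whose guarantees assume accurate nuisances. It shows that some assumption of that kind is necessary for every estimator.

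## 4 Identification of the Certifiable Value

In this section we express $\underline V$ through the recorded law. Section 5 shows that $\underline V$ is exactly what can be certified.

### 4.1 Reduction to Coin Models

A *coin model* is a joint law $m$ of
$$s_1,\,a_1,\,\xi_1,\,s_2,\,a_2,\,\xi_2,\dots,\,s_H,\,a_H$$
under which $x$ has a density and the following hold conditionally on all earlier variables:

* $a_t\sim\pi_b(\cdot\mid s_t)$;
* $\xi_t=\Lambda$ with probability $\tau$ and $\xi_t=\Lambda^{-1}$ otherwise, so that $\xi_t$ has mean one.

Each coin is independent of the past, but any later state may depend on it. The *marginal* of $m$ is the law of $x$. With $Z_t=\prod_{i<t}\xi_i$, the cost of $m$ is
$$J(m)=\mathbb E_m\sum_{t\le H}Z_tR_t .$$

**Lemma 1.** *Let $M$ be an environment.*

*(a) For every feasible $U$, there is a coin model with marginal $\mathbb P_M$ whose cost is at most the value of $\pi$ under $U$.*

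*(b) For every coin model $m$ with marginal $\mathbb P_M$, there is $M'\equiv M$ with $V^-(M')\le J(m)+\gamma^H$.*

### 4.2 Pathwise Certificates

Let $h_t=(s_1,a_1,\dots,s_t)$. Our nuisances $\eta=(q_t,\beta_t)_{t\le H}$ are arbitrary bounded functions of $(h_t,a,z)$, where $z$ ranges over the $t$ possible values of $Z_t$. We set $\beta_H=0$. Define
$$\Psi_\eta(x,\xi)=\sum_{t\le H}Z_t\Big\{R_t-q_t(h_t,a_t,Z_t)+q_t(h_t,\pi_b,Z_t)-(\xi_t-1)\beta_t(h_t,a_t,Z_t)\Big\},$$
and define the *certificate* $\psi_\eta(x)=\min_\xi\Psi_\eta(x,\xi)$.

The minimum over coin sequences takes $O(H^2)$ steps to compute. Starting from $y_{H+1}=0$, set
$$y_t(z)=R_t-q_t(h_t,a_t,z)+q_t(h_t,\pi_b,z)+\beta_t+\min_{\xi\in\{\Lambda,\Lambda^{-1}\}}\xi\,\big(y_{t+1}(z\xi)-\beta_t\big),\tag{4}$$
where $\beta_t=\beta_t(h_t,a_t,z)$. Then $\psi_\eta(x)=y_1(1)$.

Recursion (4) applies the one-step score (3) along the trajectory, with thresholds that may depend on the adversary's accumulated likelihood ratio $z$. The next lemma shows that these certificates dominate every score that is conservative for all coin models.

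**Lemma 2 (Completeness).** *A bounded function $f$ satisfies $\mathbb E_mf(x)\le J(m)$ for all coin models $m$ if and only if $f\le\psi_\eta$ almost everywhere for some $\eta$.*

**Theorem 2 (Identification).** *For every environment $M$ and every $H$,*
$$\underline V_H(M):=\min\{J(m):m\text{ has marginal }\mathbb P_M\}=\sup_\eta\ \mathbb E_M\psi_\eta(x),$$
*and $\underline V_H(M)\le\underline V(M)\le\underline V_H(M)+\gamma^H$.*

The proofs are in Appendix B. The recorded process need not be Markov.

## 5 Valid and Optimal Estimator for the Certifiable Value

For a function $f$ and a constant $c$ with $f+c\ge0$ almost everywhere, define
$$\widehat L(f,c,\alpha)=\Big(\alpha\prod_{i=1}^n\big(f(x_i)+c\big)\Big)^{1/n}-c .$$

> **Algorithm 1: Certified Robust OPE**
> 1. **Input:** training trajectories, independent evaluation trajectories $x_1,\dots,x_n$, level $\alpha$.
> 2. From the training data, choose any $\eta$ and any $c$ with $\psi_\eta+c\ge0$ almost everywhere.
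> 3. Compute each $\psi_\eta(x_i)$ by (4).
> 4. **Output:** $\widehat L(\psi_\eta,c,\alpha)$.

A natural choice in Step 2 maximizes the training average of $\psi_\eta$, which is concave in $\eta$.

### 5.1 Theoretical Guarantees

**Theorem 3 (Validity and Attainment).**

*(a) In every environment $M$, and for any training procedure, Algorithm 1 satisfies $\Pr_M(\widehat L>\underline V(M))\le\alpha$. In particular, it is valid.*

*(b) If $|f|\le A$ and $c\ge2A>0$, then*
$$\widehat L(f,c,\alpha)\ge\frac1n\sum_i f(x_i)-\frac{A^2}c-\frac{c\log(1/\alpha)}n .$$

*(c) For any lengths $H_n\to\infty$, there is a single sequence of valid bounds that certifies $\underline V(M)$ at every environment $M$.*

Taking $c$ of order $\sqrt n$ in (b) recovers the mean of any fixed certificate at the parametric rate. We now turn to the converse.

**Theorem 4 (Optimality).** *Let $L$ be any valid bound based on $n$ trajectories of length $H$, and let $M$ be any environment.*

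*(a) $\Pr_M(L\le\underline V(M))\ge1-\alpha$.*

*(b) Suppose $\alpha<1/16$ and $\Pr_M(L>b+\gamma^H)\ge1-\alpha$. Then there are fixed $\eta$ and $c$, with $\psi_\eta+c\ge0$ almost everywhere, such that on $4n$ trajectories*
$$\Pr\nolimits_M\big(\widehat L(\psi_\eta,c,\alpha)\ge b\big)\ge1-\alpha .$$

Both theorems are proved in Appendix C. Together, Theorems 3(c) and 4(a) show that **the largest certifiable value at $M$ is exactly $\underline V(M)$**. A method that is valid for all fully observed MDPs is automatically valid for all partially observed ones, so assuming that the recorded state is complete gains nothing.

Theorem 4(b) needs no regularity conditions, and the factor 4 does not depend on $M$, $H$ or $\Lambda$. The term $\gamma^H$ is the weight of the rewards that are never observed. This is an oracle comparison: the competitor $L$ may be tailored to $M$, and so may $(\eta,c)$. Both bounds remain valid everywhere.

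### 5.2 The Size of the Gap

Let $v^0$ and $V^0$ be the value function and normalized value of $\pi$ in the unperturbed MDP.

**Proposition 1.** *Suppose that, for all $(s,a)$, the law of $v^0(s')$ is $\sigma^2$-sub-Gaussian and has mean absolute deviation at least $\sigma_0$ about its median. Then*
$$\gamma\sigma_0(1-\Lambda^{-1})\ \le\ V^0-V^-\ \le\ V^0-\underline V\ \le\ \gamma\sigma\log\Lambda .$$

The proof is in Appendix D. When $\sigma/\sigma_0$ is bounded, certification widens the bound by a factor that does not grow with the horizon. When the noise is concentrated in one step, the gap can be much larger.

**Example (Delayed Outcome).** There is one action. The state passes through $T$ disjoint intervals with reward zero, and is drawn uniformly and independently in each. It then enters an absorbing failure interval (reward 0) with probability $p\le\tau$, or an absorbing success interval (reward 1). Here $V^-=\gamma^T(1-\Lambda p)$.

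A coin model may tie failure to the first $T$ coins in any way. By Theorem 2 and the Neyman–Pearson lemma, $\underline V=\gamma^T(1-p_T)$, where $p_T$ is the power of the best level-$p$ test of $\mathrm{Bin}(T,\tau)$ against $\mathrm{Bin}(T,1-\tau)$.

For $\Lambda=2$, $T=2$ and $p=1/9$, the worst-case failure probability is $2/9$, but nothing below $4/9$ can be certified. For fixed $p>0$, we have $p_T\to1$ as $T\to\infty$.

## 6 Classification of Certifiable Robust Models

We now ask whether another perturbation model avoids the gap. A *robust model* is a functional
$$\rho(Y)=\inf_\xi\{\mathbb E[\xi Y]+D(\xi)\}$$
of bounded random variables on $[0,1)$ that depends only on the law of $Y$. The infimum is over probability densities $\xi$, and the penalty satisfies $D\in[0,\infty]$ and $D(1)=0$. This class includes the MSM, CVaR, and all $f$-divergence balls and penalties over kernels $U\ll P$.

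Replacing $\rho_\Lambda$ by $\rho$ in (1) defines a value $V^\rho(M)$. We call $\rho$ *certifiable* if, for every choice of $\gamma,r,\pi,\pi_b$, some sequence of bounds valid for $V^\rho$ certifies $V^\rho(M)$ at every MDP $M$.

**Theorem 5 (Classification).** *A robust model is certifiable if and only if $\rho(Y)=\mathbb EY$ or*
$$\rho(Y)=-\theta^{-1}\log\mathbb Ee^{-\theta Y}\quad\text{for some }\theta\in(0,\infty).$$
*The latter is the model with penalty $\theta^{-1}\mathrm{KL}(U\|P)$.*

An uncertainty set corresponds to $D\in\{0,\infty\}$, which makes $\rho$ positively homogeneous. Hence no nontrivial uncertainty set in this class is certifiable, including the KL ball. For the KL penalty, the proof in Appendix E gives an explicit certificate whose only nuisance is a guess of the robust $Q$-function.

## 7 Conclusion

We determined what logged trajectories can guarantee about a policy's value under bounded transition shift. The guarantee is the sharp bound under latent states, which lies strictly below the usual sharp bound at every regular MDP. Pathwise certificates attain it and are optimal in finite samples. Among nontrivial law-invariant models, only the KL penalty has no gap.

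Our results assume a known logging policy and continuous states. We do not give rates for learning the optimal nuisances, which may depend on the whole history. The exact certifiable value for other uncertainty sets also remains open.

# Appendices

## A Proof of Theorem 1

**An equivalent environment with one latent sign.** Write $v=v^-$. Let $F(\cdot\mid s,a)$ and $\beta(s,a)$ be the conditional distribution function and $\tau$-quantile of $v(s')$. The rank $u=F(v(s')\mid s,a)$ is conditionally uniform.

Set $\xi^*=\Lambda$ if $u\le\tau$ and $\xi^*=\Lambda^{-1}$ otherwise. This choice attains the minimum in (2). Set $\chi=1$ if $u\in(\tau/2,\tau]\cup((1+\tau)/2,1]$ and $\chi=-1$ otherwise. Conditionally on $(s,a)$,
$$\mathbb E\chi=\mathbb E[\xi^*\chi]=0,\qquad \mathbb E[\xi^*\chi\,v(s')]\ge\Lambda\int_0^{\tau/2}\big(F^{-1}(u+\tfrac\tau2)-F^{-1}(u)\big)du\ge\frac{\Lambda\tau^2}{4B}.$$

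For $y=\pm1$, let $P_y=(1+\delta y\chi)P$. Let $\widetilde M$ have a fresh uniform latent sign $y_t$ at each time, with $s_{t+1}\sim P_{y_t}(\cdot\mid s_t,a_t)$. Each $y_t$ is independent of $(h_t,a_t)$, so $\widetilde M\equiv M$.

**Its robust value is strictly smaller.** Reweighting by $\xi^*$ is feasible in $\widetilde M$, because $\mathbb E[\xi^*\chi]=0$. Substituting into the Bellman equation shows that the resulting value function is
$$W(s,y)=v(s)+\delta yG(s),\qquad G(s)=\gamma\,\mathbb E_{\pi,P}[\xi^*\chi\,v(s')\mid s]\ge g_0:=\frac{\gamma\Lambda\tau^2}{4B}.$$
The robust value function $\tilde v$ of $\widetilde M$ therefore satisfies $\tilde v\le W$.

Fix $(s,y,a)$. Since the quantile is unique, both of the following events have positive probability:
$$\{\beta-\delta g_0<v(s')<\beta,\ y'=1\},\qquad\{\beta<v(s')<\beta+\delta g_0,\ y'=-1\}.$$
On the first, $\xi^*=\Lambda$ and $W(s',y')>\beta$. On the second, $\xi^*=\Lambda^{-1}$ and $W(s',y')<\beta$. Moving a little weight from the first event to the second is feasible and strictly lowers the mean of $W$.

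The robust Bellman operator $\widetilde{\mathcal T}$ of $\widetilde M$ thus satisfies $\tilde v=\widetilde{\mathcal T}\tilde v\le\widetilde{\mathcal T}W<W$ everywhere. Averaging over the initial state gives $g:=V^-(M)-V^-(\widetilde M)>0$. This proves the last claim of the theorem.

**Storing the sign in the state.** Let $y_N(s)$ take independent uniform signs on the $2^N$ dyadic intervals of level $N$. Let $M_N$ be the MDP with initial law $d_1$ and kernel $P_{y_N(s)}(\cdot\mid s,a)$. It belongs to the class in the theorem.

For a dyadic interval $I$ and large $N$, we have $\mathbb E(\int_Iy_N)^2\le2^{-N}$. These bounds are summable, and dyadic step functions are dense in $L^1$. Hence, almost surely,
$$\int y_Nf\to0\quad\text{for all }f\in L^1.\tag{5}$$

Fix signs satisfying (5). Let $v_k^N$ and $\tilde v_k$ be the robust value iterates in $M_N$ and $\widetilde M$, started from zero. We claim that $v_k^N(s)-\tilde v_k(s,y_N(s))\to0$ for every $s$.

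Suppose this holds for $k$. Any function of a sign is affine in that sign. So (5) implies that, under each $P_y(\cdot\mid s,a)$, the law of $\tilde v_k(s',y_N(s'))$ converges weakly to that of $\tilde v_k(s',y')$. By the induction hypothesis, so does the law of $v_k^N(s')$. The functional $\rho_\Lambda$ is weakly continuous on uniformly bounded laws, which gives the claim for $k+1$.

Value iteration converges uniformly in $N$. Integrating against $d_1$ and using (5) again yields $V^-(M_N)\to V^-(\widetilde M)$ almost surely.

**Indistinguishability.** The likelihood ratio of the data under $M_N$ relative to $M$ is $\prod_j(1+\delta y_N(s_j)\chi_j)$, where $j$ ranges over observed transitions. Let $E_N$ be the event that the states $s_j$ lie in distinct intervals. On $E_N$, the ratio averages to one over the signs. In both sampling schemes, $\Pr_M(E_N)\to1$. For every $\varepsilon>0$, it follows that
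$$\Pr\nolimits_M\big(L>V^-(\widetilde M)+\varepsilon\big)\le\alpha+\Pr\big(V^-(M_N)>V^-(\widetilde M)+\varepsilon\big)+\Pr\nolimits_M(E_N^c).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## B Proofs for Identification

### B.1 Proof of Lemma 1

(a) Run $M$ under $\pi_b$. Let $\zeta_t\in[\Lambda^{-1},\Lambda]$ be the density ratio of $U$ at the $t$-th transition of the full state. Given the full trajectory, draw independent $\xi_t\in\{\Lambda,\Lambda^{-1}\}$ with means $\zeta_t$.

The earlier coins are randomizations of the full path up to time $t$. Hence $a_t$ still has conditional law $\pi_b$. Also, $\xi_t$ has conditional mean one given the past, which forces $\Pr(\xi_t=\Lambda\mid\text{past})=\tau$. So $(x,\xi)$ follows a coin model. Finally,
$$\mathbb E[Z_tR_t]=\mathbb E[\zeta_1\cdots\zeta_{t-1}R_t]=(1-\gamma)\gamma^{t-1}\mathbb E_{\pi,U}\,r(s_t,a_t),$$
and the rewards after time $H$ are nonnegative.

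(b) Let the latent state store all earlier states, actions and coins. For $t<H$, draw $\xi_t$ and then $s_{t+1}$ from the conditional laws of $m$. For $t\ge H$, draw $s_{t+1}$ from its conditional law in $M$ given the recorded past. This defines $M'\equiv M$.

Reweighting transition $t<H$ by $\xi_t$ is feasible in $M'$. Under this perturbation the first $H$ rewards contribute $J(m)$, and the rest contribute at most $\gamma^H$. ∎

### B.2 Proof of Lemma 2

Under any coin model, the terms of $\Psi_\eta$ involving $q_t$ and $\beta_t$ have mean zero. Hence $\mathbb E_m\psi_\eta\le\mathbb E_m\Psi_\eta=J(m)$, which proves the "if" direction.

For the converse, we minimize $J(m)-\mathbb E_mf$ by dynamic programming. Set $A_H(h_H,a_H,z)=zR_H-f(x)$, and define backwards
$$W_t(h_t,z)=A_t(h_t,\pi_b,z),\qquad I_t(h_t,a_t,z)=\operatorname*{ess\,inf}_{s'}W_{t+1}\big((h_t,a_t,s'),z\big),$$
$$A_t(h_t,a_t,z)=zR_t+\tau I_t(h_t,a_t,z\Lambda)+(1-\tau)I_t(h_t,a_t,z/\Lambda)\qquad(t<H).$$
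Let $I_0=\operatorname{ess\,inf}_sW_1(s,1)$. These functions are bounded, and they are measurable by Fubini's theorem.

Consider the coin model that draws each $s_{t+1}$, for $t\ge0$, uniformly from the set where $W_{t+1}\le I_t+\varepsilon$. This set has positive measure. The model satisfies $J(m)-\mathbb E_mf\le I_0+H\varepsilon$, so the hypothesis gives $I_0\ge0$.

Now choose
$$q_t=\frac{A_t}{z},\qquad\beta_t=\frac{I_t(h_t,a_t,z\Lambda)-I_t(h_t,a_t,z/\Lambda)}{z(\Lambda-\Lambda^{-1})}\quad(t<H).$$
For both values of $\xi$, we have $I_t(h_t,a_t,z\xi)=A_t-zR_t+z(\xi-1)\beta_t$. The $t$-th summand of $\Psi_\eta$ therefore equals $W_t(h_t,Z_t)-I_t(h_t,a_t,Z_{t+1})$ for $t<H$. For $t=H$ it equals $W_H(h_H,Z_H)+f(x)$. Summing over $t$,
$$\Psi_\eta(x,\xi)=f(x)+I_0+\sum_{t=1}^H\big(W_t(h_t,Z_t)-I_{t-1}(h_{t-1},a_{t-1},Z_t)\big)\ge f(x)$$
for almost every $x$ and all $\xi$. ∎

### B.3 Proof of Theorem 2

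Work in $L^1$ of trajectory space, with Lebesgue measure on states and counting measure on actions. Let $\Gamma(p)$ be the infimum of $J$ over coin models with marginal density $p$, or $+\infty$ if there are none. Independent coins show that $\Gamma(\mathbb P_M)<\infty$.

The constraints defining a coin model are
$$\mathbb E_m[\phi\cdot(\mathbb 1\{a_t=a\}-\pi_b(a\mid s_t))]=0,\qquad\mathbb E_m[\phi\cdot(\xi_t-1)]=0,$$
for all bounded functions $\phi$ of the respective pasts. They are linear and weakly closed. In particular, $\Gamma$ is convex.

Suppose $p_k\to p$ in $L^1$ and $m_k$ has marginal $p_k$. The densities of $m_k$ are dominated by $p_k$, so they are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly to a coin model $m$ with marginal $p$, and $J(m_k)\to J(m)$ along it. Hence $\Gamma$ is lower semicontinuous and its infimum is attained.

By the Fenchel–Moreau theorem, $\Gamma(p)$ is the supremum of $\int fp$ over bounded $f$ with $\mathbb E_mf\le J(m)$ for all $m$. Lemma 2 now gives the dual formula.

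Lemma 1(a), applied to every $M'\equiv M$, gives $\underline V_H\le\underline V$. Lemma 1(b) gives $\underline V\le\underline V_H+\gamma^H$. ∎

## C Proofs for the Estimator

### C.1 Proof of Theorem 3

(a) Condition on the training data. By Theorem 2, the variables $\psi_\eta(x_i)+c$ are independent and nonnegative, with mean at most $\underline V+c$. By Markov's inequality, their product exceeds $(\underline V+c)^n/\alpha$ with probability at most $\alpha$.

(b) Write
$$\widehat L=c\Big(\exp\Big\{\frac1n\sum_i\log(1+f(x_i)/c)-\frac{\log(1/\alpha)}n\Big\}-1\Big).$$
Apply $e^y-1\ge y$, and then $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

(c) We have
$$|\psi_\eta-\psi_{\eta'}|\le2\Lambda^H\sum_{t,a,z}\big(|q_t-q_t'|+|\beta_t-\beta'_t|\big).$$
So the supremum in Theorem 2 is unchanged if $\eta$ is restricted to rational-valued dyadic step functions of the states. These form a countable family, even when all horizons are included.

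List all pairs $(f_j,c_j)$ in which $f_j$ is such a certificate and $c_j$ is an integer exceeding $2\sup|f_j|$. Let $L_n$ be the largest $\widehat L(f_j,c_j,\alpha2^{-j})$ over those $j\le n$ whose horizon is at most $H_n$.

This bound is valid by (a) and a union bound. By (b) and the law of large numbers, it certifies $\mathbb E_Mf_j-\sup|f_j|^2/c_j$ for every $j$. By Theorem 2, the supremum of these numbers is $\underline V(M)$. ∎

### C.2 Auxiliary Lemmas

Partition $\mathcal S$ into finitely many intervals, called cells. Take a finite set of labels with an initial law and a kernel $K(y'\mid y,a)$. Assign each label $y$ a cell $C(y)$, with every cell assigned at least once. We define two processes.

* In the *blurred environment*, the label is latent and $s_t$ is drawn afresh, uniformly from $C(y_t)$.
* For the *hashed MDP*, cut each cell into equal pieces and deal them uniformly at random among its labels, $k$ pieces to each. Let $\omega$ denote the deal and $A_y$ the union of the pieces of $y$. Here $s_t$ is drawn uniformly from $A_{y_t}$.

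In the hashed process the state determines the label. It is therefore a fully observed MDP for each $\omega$.

**Lemma 3 (Hiding).** *Fix any policy. The law of $n$ trajectories of length $H$ from the hashed MDP, averaged over a common deal $\omega$, is within $(nH)^2/k$ in total variation of their law in the blurred environment.*

*Proof.* Reveal labels, states and actions one at a time. Call a piece used if it contains an earlier state. The likelihood of the past depends on $\omega$ only through the owners of the used pieces. Given the past, the unused pieces of a cell therefore remain exchangeable.

Labels and actions have the same conditional laws in both processes. Given the next label $y$, in either process the next state falls in an unused piece with probability at least $1-nH/k$. It is then uniform on the unused part of $C(y)$. The processes can thus be coupled so that each of the $nH$ steps fails with probability at most $nH/k$. ∎

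**Lemma 4.** *If $L$ is valid and the trajectories are drawn from the marginal of a coin model $m$, then $\Pr(L>J(m)+\gamma^H)\le\alpha$.*

*Proof.* **Discretization.** Approximate each conditional state density of $m$ by a nonnegative dyadic step function, with error at most $\varepsilon$ in $L^1(\text{law of the past}\otimes\text{Lebesgue})$. Normalize it, using the uniform density where its mass is zero. This at most doubles the error.

The resulting coin model is within $2H\varepsilon$ of $m$ in $L^1$. Both $J$ and the law of the sample are continuous in this norm. It therefore suffices to treat models whose conditional state densities depend on states only through the cells of a finite grid.

**Hashing.** Let the label at time $t\le H$ consist of the cells of $s_1,\dots,s_t$ and all earlier actions and coins. Assign it the cell of $s_t$, and make labels at time $H$ absorbing. The model $m$ defines a kernel $K$ whose blurred environment has the marginal of $m$. Let $K'$ reweight each non-absorbing transition by its new coin.

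Let $M^\omega$ be the hashed MDP of $K$, and let $U^\omega$ be the hashed kernel of $K'$ for the same deal. Then $U^\omega$ is feasible for $M^\omega$. Thus $V^-(M^\omega)\le J^\omega+\gamma^H$, where $J^\omega$ is the normalized value of the first $H$ rewards under $(\pi,U^\omega)$.

In the blurred environment of $K'$, the corresponding value is $J(m)$. Applying Lemma 3 under $\pi$ with one and with two trajectories gives $\mathbb EJ^\omega\to J(m)$ and $\mathbb E(J^\omega)^2\to J(m)^2$ as $k\to\infty$. So $J^\omega\to J(m)$ in probability.

Finally, Lemma 3 under $\pi_b$ and the validity of $L$ give
$$\Pr\big(L>J(m)+\gamma^H+\varepsilon\big)\le\alpha+\Pr\big(J^\omega>J(m)+\varepsilon\big)+(nH)^2/k .$$
Let $k\to\infty$ and then $\varepsilon\to0$. ∎

### C.3 Proof of Theorem 4

(a) Regard $L$ as a function of trajectories of any length $H'\ge H$. Lemma 4 and Theorem 2 give $\Pr_M(L>\underline V(M)+\gamma^{H'})\le\alpha$. Let $H'\to\infty$.

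(b) First suppose that every coin model has $J(m)\ge b$. Lemma 2 gives a certificate $\psi_\eta\ge b$, and $c=-b$ works. Assume from now on that some coin model has $J(m)<b$.

**Separation.** Let $p$ be the density of $\mathbb P_M$. Let $\mathcal N$ be the convex set of marginal densities of coin models with $J(m)\le b$.

The event $\{L>b+\gamma^H\}$ has probability at least $1-\alpha$ under $p$. By Lemma 4, it has probability at most $\alpha$ under each $p'\in\mathcal N$. Cauchy–Schwarz on this event and on its complement gives $(\int\sqrt{pp'})^n\le2\sqrt\alpha$. Hence $\bar a=\sup_{p'\in\mathcal N}\int\sqrt{pp'}$ satisfies
$$\bar a^{8n}\le256\alpha^4<\alpha^2 .$$
Choose $\varepsilon\in(0,1)$ with $(\bar a+\varepsilon)^{8n}\le\alpha^2$.

**A test from one trajectory.** The set $\mathcal F=\{\phi:\varepsilon\le\phi\le1/\varepsilon\}$ is convex and weak\* compact in $L^\infty$. Consider
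$$\Phi(\phi,p')=\tfrac12\big(\mathbb E_{p'}\phi+\mathbb E_p\phi^{-1}\big).$$
This function is affine and continuous in $p'$. It is convex and weak\* lower semicontinuous in $\phi$, because $\mathbb E_p\phi^{-1}=\sup_w\mathbb E_p[2w-w^2\phi]$ over bounded $w$.

Clipping $\sqrt{p/p'}$ to $[\varepsilon,1/\varepsilon]$ shows that $\min_\phi\Phi(\phi,p')\le\int\sqrt{pp'}+\varepsilon$. By Sion's minimax theorem, a single $\phi\in\mathcal F$ has $\sup_{\mathcal N}\Phi(\phi,\cdot)\le\bar a+\varepsilon$. Put $e=\phi/\sup_{\mathcal N}\mathbb E_{p'}\phi$. By the AM–GM inequality,
$$\sup_{p'\in\mathcal N}\mathbb E_{p'}e=1,\qquad\mathbb E_pe^{-1}\le(\bar a+\varepsilon)^2<1 .$$
Markov's inequality then gives
$$\Pr\nolimits_M\Big(\prod_{i\le4n}e(x_i)<1/\alpha\Big)\le(\bar a+\varepsilon)^{8n}/\alpha\le\alpha.\tag{6}$$

**Conversion to a certificate.** The function $b'\mapsto\sup\{\mathbb E_me:J(m)\le b'\}$ is concave, nondecreasing and finite near $b$, and it equals one at $b$. A supergradient $\lambda\ge0$ at $b$ satisfies
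$$\mathbb E_me\le1+\lambda(J(m)-b)\quad\text{for all coin models }m.$$
We must have $\lambda>0$, since $\mathbb E_pe\ge1/\mathbb E_pe^{-1}>1$.

Lemma 2 now gives $\eta$ with $\psi_\eta\ge b+(e-1)/\lambda$. With $c=1/\lambda-b$, we have $\psi_\eta+c\ge e/\lambda>0$. Outside the event in (6), $\widehat L\ge1/\lambda-c=b$. ∎

## D Proof of Proposition 1

Let $\Delta_t=v^0(s_{t+1})-\mathbb E_P[v^0(s')\mid s_t,a_t]$. Take any $M'\equiv M$ and any feasible $U$ for $M'$, and let $V(U)$ be the normalized value of $\pi$ under $U$. Telescoping and then summing by parts gives
$$V(U)-V^0=(1-\gamma)\sum_{t\ge1}\gamma^t\,\mathbb E_{\pi,U}\Delta_t=(1-\gamma)^2\sum_{t\ge1}\gamma^t\,\mathbb E_{\pi,U}\sum_{i\le t}\Delta_i.\tag{7}$$

By convexity, a mean-one ratio $\zeta\in[\Lambda^{-1},\Lambda]$ satisfies
$$\mathbb E[\zeta\log\zeta]\le\frac{\Lambda-1}{\Lambda+1}\log\Lambda\le\tfrac12\log^2\Lambda .$$
The KL divergence between the perturbed and unperturbed laws of $t$ transitions is therefore at most $\frac t2\log^2\Lambda$.

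Since $\pi\le C\pi_b$, the recorded laws of $M'$ and $M$ also agree under $\pi$. So $\sum_{i\le t}\Delta_i$ is centered and $\sigma^2t$-sub-Gaussian under the unperturbed law. By the transportation lemma [8], a change of measure with divergence $\kappa$ moves the mean of an $s^2$-sub-Gaussian variable by at most $\sqrt{2s^2\kappa}$. Thus $\mathbb E_{\pi,U}\sum_{i\le t}\Delta_i\ge-t\sigma\log\Lambda$, and (7) gives $V^0-\underline V\le\gamma\sigma\log\Lambda$.

For the lower bound, work in $M$. Weight the lower half of the law of $v^0(s')$ by $2-\Lambda^{-1}$ and the upper half by $\Lambda^{-1}$, splitting ties by $s'$. This is feasible and gives $\mathbb E_{\pi,U}\Delta_t\le-(1-\Lambda^{-1})\sigma_0$. Apply (7). ∎

## E Proof of Theorem 5

Every robust model is monotone, satisfies $\operatorname{ess\,inf}Y\le\rho(Y)\le\mathbb EY$, and has $\rho(Y+c)=\rho(Y)+c$. It is therefore 1-Lipschitz in the supremum norm.

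### E.1 Necessity

Suppose $\rho$ is certifiable. It suffices to consider problems with one action.

**Certifiability forces time consistency.** Let $Y\in[0,b]$, $G$ and $G'$ be finitely valued random variables, where $G$ is a function of $G'$. Take $\gamma$ with $(1-\gamma)b\le1$.

Use a start cell, one middle cell for each value of $G$, and one absorbing cell for each value $y$ of $Y$. The absorbing cell for $y$ has reward $(1-\gamma)y$, and all other rewards are zero. The label moves from the start to $G'$, placed in the cell of $G$, and then to $Y$.

The recorded blurred process is that of an MDP with value $(1-\gamma)\gamma\,\rho(\gamma\rho(Y\mid G))$. Every hashed MDP has value $(1-\gamma)\gamma\,\rho(\gamma\rho(Y\mid G'))$. By Lemma 3, a valid bound computed from the blurred process exceeds the second value with probability at most $\alpha$. Since the first value can be certified, it is at most the second. Letting $\gamma\to1$ gives
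$$\rho(\rho(Y\mid G))\le\rho(\rho(Y\mid G')).$$
Apply this to the pairs $(\text{constant},G)$ and $(G,(G,Y))$. We obtain
$$\rho(\rho(Y\mid G))=\rho(Y).\tag{8}$$

**Certifiability forces continuity.** Let $g(p)=\rho(b\,\mathbb 1_{[0,p)})$, so that $g(0)=0$ and $g(1)=b$. The function $g$ is nondecreasing and is an infimum of continuous functions. Hence it is right-continuous.

Consider the MDP that moves from a start cell to an absorbing cell of value $b$ with probability $p$, and to one of value $0$ otherwise. Its value is $(1-\gamma)\gamma g(p)$, and the law of any finite sample is continuous in $p$ in total variation. Validity at all $p'<p$ therefore prevents certifying more than $(1-\gamma)\gamma g(p-)$ at $p$. Hence $g$ is also left-continuous.

**Solving the functional equation.** Applying (8) to a mixture of two-point laws with weights $w_i$ gives
$$\rho\Big(\sum_iw_i\delta_{g(p_i)}\Big)=g\Big(\sum_iw_ip_i\Big).\tag{9}$$

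Suppose $g(p_1)=g(p_2)$ with $p_1<p_2$. Then (9) gives $g(wp_1+(1-w)p)=g(wp_2+(1-w)p)$ for all $w,p\in[0,1]$. By monotonicity, $g$ is locally constant on $(0,1)$, which contradicts continuity and $g(0)\ne g(1)$.

So $g$ is strictly increasing. With $\varphi=g^{-1}$, equation (9) reads $\rho(Y)=\varphi^{-1}(\mathbb E\varphi(Y))$ for finitely valued $Y\in[0,b]$.

Two such generators of the same mean are affinely related, because one composed with the inverse of the other preserves averages. Letting $b$ grow, we obtain a single continuous increasing $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$.

Since $\rho(Y+c)=\rho(Y)+c$, the function $\varphi(\cdot+c)$ generates the same mean. Therefore $\varphi(y+c)=A(c)\varphi(y)+\varphi(c)$ for some function $A$. Symmetry in $(y,c)$ forces $A=1+k\varphi$ for a constant $k$.

If $k=0$, then $\varphi$ is additive and hence linear. Otherwise $1+k\varphi$ is multiplicative and hence equals $e^{-\theta y}$ for some $\theta\neq0$. The bound $\rho(Y)\le\mathbb EY$ gives $\theta>0$. Translation and the Lipschitz property extend the formula to all bounded $Y$.

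### E.2 Sufficiency

The proof of Theorem 3(c) applies to any countable family of bounded trajectory functions whose means have supremum $V^\rho(M)$ at every $M$. For $\rho=\mathbb E$, use the sums $\sum_{t\le H}R_t$.

For $\theta>0$, let $q^\rho$ and $v^\rho$ solve the robust Bellman equation. Take any $q:\mathcal S\times\mathcal A\to[0,(1-\gamma)^{-1}]$, put $v=q(\cdot,\pi)$, and define
$$F=e^{\theta(v-v^\rho)}\le\bar F:=e^{\theta/(1-\gamma)},\qquad\zeta(s,a,s')=\exp\Big\{-\frac\theta\gamma\big(r(s,a)+\gamma v(s')-q(s,a)\big)\Big\}.$$
The Bellman equation gives $\mathbb E[\zeta F(s')\mid s,a]=e^{\theta(q-q^\rho)(s,a)/\gamma}$. By Jensen's inequality and $y^\gamma\le1-\gamma+\gamma y$,
$$F(s)\le\mathbb E_{a\sim\pi}\big(\mathbb E[\zeta F(s')\mid s,a]\big)^\gamma\le1-\gamma+\gamma\,\mathbb E_{\pi,P}[\zeta F(s')\mid s].$$
Iterating this inequality gives $\mathbb EF(s_1)\le\mathbb ES_q$, where
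$$S_q=(1-\gamma)\sum_{t<H}\gamma^{t-1}w_t+\gamma^{H-1}\bar F\,w_H,\qquad w_t=\prod_{i<t}\zeta(s_i,a_i,s_{i+1})\frac{\pi(a_i\mid s_i)}{\pi_b(a_i\mid s_i)} .$$
Also, $v^\rho=v-\theta^{-1}\log F\ge v+(1-F)/\theta$. Hence the bounded certificate
$$f_q(x)=(1-\gamma)\Big\{v(s_1)+\frac{1-S_q}\theta\Big\}$$
satisfies $\mathbb E_Mf_q\le V^\rho(M)$ for every $q$.

At $q=q^\rho$ we have $\mathbb Ew_t=1$, so
$$\mathbb E_Mf_q=V^\rho(M)-(1-\gamma)\gamma^{H-1}(\bar F-1)/\theta .$$
The mean of $f_q$ is continuous under bounded almost-everywhere convergence of $q$. Rational dyadic step functions $q$, over all horizons $H$, therefore form the required countable family. ∎
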